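# Multiobjective Refinement of Probabilistic Programs with Angelic and Demonic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective preexpectation transformer of Verscht et al. lets us compare probabilistic programs by their trade-offs among $n$ objectives. We ask how this comparison depends on $n$. If a controller resolves all nondeterminism, as in their language, then $n$ is irrelevant. With the demonic choice of classical pGCL, every further objective separates further programs: refinement for $k$ objectives implies refinement for $n>k$ objectives up to the factor $k/n$, and no better.

Our main result is a sound and complete calculus for the laws of loop-free programs that hold for *every* number of objectives. It consists of lattice laws, barycentric laws, monotonicity, and one infinitary mixing rule. Through finite unfoldings, it extends to programs that terminate almost surely under all schedulers.

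For loop-free programs written out as choice trees, we show that $d+1$ objectives decide all others when the right-hand tree has $d$ demonic choices, and that this is optimal. Refinement of such trees is coNP-complete for one objective. It is $\forall\mathbb R$-complete for every fixed $n\ge2$ and for all $n$ at once, even when $d=1$.

## 1 Introduction

A predicate transformer determines which program transformations are safe. One may replace $C$ by $D$ if $D$ does at least as well for every postexpectation. For weakest preexpectations, this gives the familiar refinement laws of probabilistic programs [2].

Verscht et al. [1] lift weakest preexpectations to $n$ objectives. Their transformer $\mathsf{mop}$ computes with convex sets of value vectors and so describes whole Pareto fronts. It therefore induces one refinement order $\preceq_n$ for each $n$, and a transformation justified with one objective might destroy a trade-off between two. This leads to our question: *how many objectives does it take to tell two programs apart, and which laws survive any number of them?*

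In the language of [1], all nondeterminism is angelic, and scalarization shows that one objective is enough. However, the domain of $\mathsf{mop}$ also has infima. They interpret demonic choice, which is the nondeterminism of classical pGCL and the usual model of an uncontrolled environment. Infima do not commute with scalarization, and the answer changes.

**Contributions.** We add demonic choice to the language of [1] and prove the following.

- The orders $\preceq_n$ form a strict hierarchy, already on loop-free programs without angelic choice. The worst-case factor between $k$ and $n$ objectives is exactly $k/n$. For loop-free programs, we give optimal bounds on the number of objectives that must be tested (Section 4).
- We give a sound and complete calculus for refinement of loop-free programs under all numbers of objectives. We extend it to programs that terminate almost surely under every scheduler (Section 5).
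- For explicit choice trees, refinement is $\forall\mathbb R$-complete from two objectives on. If the left-hand tree has no angelic choice, refinement for *all* numbers of objectives is decidable in polynomial time, although it is coNP-complete for one (Section 6).

Proofs omitted from the main text are in the appendix.

## 2 Overview

We write $\sqcup$ for a choice of the controller, $\sqcap$ for a choice of the environment, and $\oplus$ for a fair coin flip.

A courier drone can deliver to one of two customers, with outcomes $x_1$ and $x_2$. Air traffic control may instead divert it to a shared depot, with outcome $y$. Two protocols differ in who decides first:
$$s=y\sqcap(x_1\sqcup x_2),\qquad t=(y\sqcap x_1)\sqcup(y\sqcap x_2).$$

### 2.1 State of the Art: A Single Objective

With one objective, $\sqcup$ and $\sqcap$ are maximum and minimum. These distribute over each other, so $s$ and $t$ have the same weakest preexpectations. The classical law
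$$(a\oplus b_1)\sqcap(a\oplus b_2)\;=\;a\oplus(b_1\sqcap b_2)\tag{1}$$
holds for a similar reason.

### 2.2 From One Objective to Many

Now give each customer an objective. Let $x_1$, $x_2$, and $y$ pay $(1,0)$, $(0,1)$, and $(\frac12,\frac12)$. In $s$, the drone guarantees $(\frac12,\frac12)$ by mixing its routes. In $t$, the environment sees the route before deciding, and the two guarantees sum to at most $\frac12$. Law (1) also fails for two objectives.

> **(Q1)** *How many objectives must be checked before a refinement holds for all of them?*

No fixed number works, but one more than the number of demonic choices on the right is always enough.

Some distributivity survives. With $m=x_1\oplus x_2$, the law
$$y\sqcap(x_1\sqcup x_2)\;=\;\bigl(y\sqcap(x_1\sqcup m)\bigr)\sqcup\bigl(y\sqcap(m\sqcup x_2)\bigr)\tag{2}$$
holds for every $n$. The drone may announce which customer its coin favours, as long as it does not announce the outcome.

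> **(Q2)** *Which laws hold for every number of objectives, and how hard is it to recognize them?*

We show that one principle, replacing an angelic choice by a coin of arbitrary bias, accounts for all loop-free laws beyond the elementary ones. The bias is shared by all objectives. With two objectives, this lets a program express multiplication of real numbers, which is the source of the hardness result.

## 3 Programs and Multiobjective Refinement

### 3.1 The Domain

As in [1], $\mathbb H_n$ is the complete lattice of nonempty, downward closed, convex, Scott closed subsets of $[0,\infty]^n$. Its join is $\sqcup$ and its meet $\sqcap$ is intersection. We put $A\oplus_pB=pA+(1-p)B$ and omit $p$ when it is $\frac12$.

The bounded elements form a sublattice $\mathbb K_n$, consisting of the nonempty compact convex downward closed subsets of $\mathbb R_{\ge0}^n$. We write ${\downarrow}X$ for downward closure in this orthant, $|u|=\sum_iu_i$, and $h_A(w)=\max_{a\in A}w\cdot a$. The following facts are standard convexity.

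**Lemma 3.1.** *Let $A,B\in\mathbb K_n$.*

1. *$A\sqcup B=\bigcup_{\lambda\in[0,1]}A\oplus_\lambda B$.*
2. *If $u\ge0$ and $u\notin A$, then $w\cdot u>h_A(w)$ for some $w\ge0$.*
3. *$h_{A\sqcup B}=\max(h_A,h_B)$ and $h_{A\oplus_pB}=ph_A+(1-p)h_B$. For $w\ge0$,*
$$h_{A\sqcap B}(w)=\min\{h_A(w')+h_B(w'')\mid w',w''\ge0,\ w'+w''=w\}.$$

### 3.2 The Transformer

Program variables range over a countably infinite set of values. A multiobjective postexpectation $F$ maps states to $\mathbb H_n$, and all operations and the order $\sqsubseteq$ are pointwise. The transformer is given by the rules of [1] and one rule for demonic choice. As in [1], at least one guard of each guarded choice holds in every state.

| $C$ | $\mathsf{mop}_n[C](F)$ |
|---|---|
| $\mathtt{skip}$ | $F$ |
| $x:=e$ | $F[x/e]$ |
| $C_1;C_2$ | $\mathsf{mop}_n[C_1](\mathsf{mop}_n[C_2](F))$ |
| $\mathtt{if}\ \varphi_1\to\{C_1\}\ \square\ \varphi_2\to\{C_2\}$ | $[\varphi_1]\cdot\mathsf{mop}_n[C_1](F)\sqcup[\varphi_2]\cdot\mathsf{mop}_n[C_2](F)$ |
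| $\{C_1\}[p]\{C_2\}$ | $\mathsf{mop}_n[C_1](F)\oplus_p\mathsf{mop}_n[C_2](F)$ |
| $\{C_1\}\sqcap\{C_2\}$ | $\mathsf{mop}_n[C_1](F)\sqcap\mathsf{mop}_n[C_2](F)$ |
| $\mathtt{while}\ \varphi\ \{C'\}$ | $\operatorname{lfp}X.\ [\neg\varphi]\cdot F+[\varphi]\cdot\mathsf{mop}_n[C'](X)$ |

Intersection is the established rule for the opponent in multiobjective stochastic games [5], where the controller may randomize and observes the play so far. For $n=1$, we recover weakest preexpectations.

**Definition 3.2 (Refinement).** We write $C\preceq_nD$ if $\mathsf{mop}_n[C](F)\sqsubseteq\mathsf{mop}_n[D](F)$ for all $F$. We write $C\preceq_\omega D$ if this holds for all $n\ge1$.

Call $F$ *bounded* if all $F(\sigma)$ lie in one box $[0,b]^n$. The next lemma shows that refinement amounts to comparing ordinary Pareto sets in context.

**Lemma 3.3.** *The transformer $\mathsf{mop}_n[C]$ is monotone and $\omega$-continuous, and it preserves every bound $b$. The following are equivalent.*

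1. *$C\preceq_nD$.*
2. *The inclusion in Definition 3.2 holds for all bounded $F$.*
3. *$\mathsf{mop}_n[C;E]({\downarrow}f)\sqsubseteq\mathsf{mop}_n[D;E]({\downarrow}f)$ for every vector $f$ of $n$ expectations and every loop-free $E$ without demonic choice.*

### 3.3 Choice Trees

*Choice trees*, or *terms*, are generated from variables by
$$t::=x\mid t\sqcup t\mid t\sqcap t\mid t\oplus_pt\qquad(p\in[0,1]).$$
A valuation $F$ of the variables in $\mathbb K_n$ gives a value $t[F]\in\mathbb K_n$. We write $s\preceq_nt$ if $s[F]\subseteq t[F]$ for all such $F$, and $s\preceq_\omega t$ if this holds for all $n$. The subterm of $s$ at node $v$ is $s_v$, and the children of $v$ are $v'$ and $v''$.

From an initial state $\sigma$, a loop-free program $C$ unfolds into a term whose variables are final states and whose value is $\mathsf{mop}_n[C](F)(\sigma)$. Conversely, a term becomes a program when its $i$-th variable is read as $\mathit{out}:=i$. Refinement of loop-free programs is therefore statewise refinement of terms.

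## 4 The Hierarchy of Objectives

### 4.1 Arbitrary Programs

The following consequence of scalarization is implicit in [1, Theorem 7.1 and its proof].

**Proposition 4.1.** *If $D$ has no demonic choice, then $C\preceq_1D$ implies $C\preceq_\omega D$.*

In general, fewer objectives give only an approximation.

**Theorem 4.2 (Sharp Hierarchy).** *Let $1\le k<n$.*

1. *$C\preceq_nD$ implies $C\preceq_kD$.*
2. *$C\preceq_kD$ implies $\frac kn\cdot\mathsf{mop}_n[C](F)\sqsubseteq\mathsf{mop}_n[D](F)$ for all $F$.*
3. *The factor $k/n$ cannot be increased, even for loop-free programs without angelic choice that are equivalent for $k$ objectives.*

*Proof.* Parts 1 and 2 are proved in Appendix B. For part 3, we generalize law (1). Let
$$s=\mathop{\sqcap}_{I\subseteq\{1,\dots,n\},\ \#I=k}\Bigl(a\oplus\mathop{\sqcap}_{j\in I}b_j\Bigr),\qquad t=a\oplus(b_1\sqcap\dots\sqcap b_n).\tag{3}$$
Monotonicity gives $t\preceq_\omega s$.

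To see that $s\preceq_kt$, let $u\in s[F]\subseteq\mathbb R^k$ and consider the convex sets $2u-F(a),F(b_1),\dots,F(b_n)$. Any $k+1$ of them meet. If the first is among them, this follows from $u\in s[F]$, and otherwise they all contain $0$. By Helly's theorem, all the sets meet, so $u\in t[F]$.

In dimension $n$, take
$$F(a)=\{v\ge0\mid |v|\le k\},\qquad F(b_j)=\{v\in[0,1]^n\mid v_j=0\}.$$
Let $\mathbf 1_I$ be the indicator vector of $I$. The decompositions $\mathbf 1=\mathbf 1_I+(\mathbf 1-\mathbf 1_I)$ show that $\frac12\mathbf 1\in s[F]$. But $t[F]=\frac12F(a)$ contains $\frac c2\mathbf 1$ only if $c\le k/n$. ∎

### 4.2 How Many Objectives Suffice

Let $a(s)$ count the $\sqcup$-nodes and probabilistic nodes of $s$, and let $d(t)$ count the $\sqcap$-nodes of $t$. The next theorem answers (Q1).

**Theorem 4.3 (Objective Bound).** *Let $N=1+\min(a(s),d(t))$. Then $s\preceq_\omega t$ if and only if $s\preceq_Nt$. Both bounds are optimal: for every $k\ge1$, there is a pair with $d(t)=k$, and a pair with $a(s)=k$, such that $s\preceq_kt$ but $s\not\preceq_{k+1}t$.*

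The proof describes a counterexample by one point for each node of $s$ and one halfspace for each node of $t$. A new direction is needed among the points only where $s$ mixes, and among the halfspaces only where $t$ intersects.

## 5 A Complete Calculus

### 5.1 Loop-Free Programs

We derive judgments $s\le t$, where $s\equiv t$ abbreviates both directions. Besides reflexivity and transitivity, the calculus has four groups of rules.

**(Lat)** The axioms $a\sqcap b\le a$, $\ a\sqcap b\le b$, $\ a\le a\sqcup b$, and $b\le a\sqcup b$. From $c\le a$ and $c\le b$, infer $c\le a\sqcap b$.

**(Bar)** The axioms $a\oplus_1b\equiv a$, $\ a\oplus_pa\equiv a$, $\ a\oplus_pb\equiv b\oplus_{1-p}a$, and, for $pq<1$,
$$(a\oplus_pb)\oplus_qc\equiv a\oplus_{pq}\bigl(b\oplus_{q(1-p)/(1-pq)}c\bigr).$$

**(Mon)** From $a\le a'$ and $b\le b'$, infer $a\oplus_pb\le a'\oplus_pb'$.

**(Mix)** For a context $E[\cdot]$ with exactly one occurrence of the hole,
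$$\frac{E[a\oplus_\lambda b]\le t\quad\text{for all }\lambda\in[0,1]}{E[a\sqcup b]\le t}.$$

The usual rule that $a\sqcup b$ is a least upper bound follows from (Mon), idempotence, and (Mix).

**Example 5.1.** We derive the nontrivial direction of (2). If $\lambda\ge\frac12$, then $x_1\oplus_\lambda x_2\equiv x_1\oplus_{2\lambda-1}m\le x_1\sqcup m$. Symmetrically, if $\lambda\le\frac12$, then $x_1\oplus_\lambda x_2\le m\sqcup x_2$. In both cases $y\sqcap(x_1\oplus_\lambda x_2)$ is below the right-hand side, so (Mix) applies.

**Theorem 5.2 (Soundness and Completeness).** *For all terms, $\vdash s\le t$ if and only if $s\preceq_\omega t$. If $s$ contains no $\sqcup$, then (Mix) is not needed.*

For classical loop-free pGCL, the multiobjective laws are thus exactly the consequences of the semilattice laws, the barycentric laws, and monotonicity.

Completeness rests on a single test for each $\sqcup$-free term $s$. The test places the nodes of $s$ on the face $|u|=1$, subject only to the linear relations that $s$ forces. Each relevant point of this face represents many distributions over subterms of $s$. The key step is that one of them is *provably least*. This is what lets us pass through a demonic choice of $t$ without distributivity.

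### 5.2 Loops

Call a program *terminating* if it terminates almost surely from every state, however both kinds of choice are resolved.

We use the small-step semantics of [1], with a demonic choice stepping to either branch. Unfolding $k$ steps from $(C,\sigma)$ gives a finite choice tree. Label its terminated leaves by their states. Label the other leaves by a fresh variable $\bot$ to obtain $C^k_\bot(\sigma)$, or by a fresh variable $\top$ to obtain $C^k_\top(\sigma)$. Let $\vdash_b$ be the calculus with the additional axioms $\bot\le x\le\top$ for all variables $x$.

**Theorem 5.3.** *For terminating programs $C$ and $D$,*
$$C\preceq_\omega D\quad\text{if and only if}\quad\vdash_bC^k_\bot(\sigma)\le D^k_\top(\sigma)\ \text{ for all }\sigma\text{ and }k.$$

**Example 5.4 (Termination Is Needed).** Let $\mathtt{diverge}$ be a nonterminating loop, and let
$$C=(y\sqcap(x_1\sqcup x_2))\oplus\mathtt{diverge},\qquad D=(y\sqcap x_1)\sqcup(y\sqcap x_2).$$
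Suppose $u=\lambda u_1+(1-\lambda)u_2\in F(y)$ with $u_i\in F(x_i)$. By downward closure, the two summands lie in the two branches of $D$. Hence $D$ achieves $u/2$, and $C\preceq_\omega D$.

Now let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors, and take
$$F(\bot)={\downarrow}\mathbf e_3,\qquad F(x_i)={\downarrow}\operatorname{conv}\{\mathbf e_i,\mathbf e_3\},\qquad F(y)={\downarrow}\operatorname{conv}\{\tfrac12(\mathbf e_1+\mathbf e_2),\mathbf e_3\}.$$
Give all other variables the value $[0,1]^3$. For large $k$, the unfolding of $C$ contains $(\frac14,\frac14,\frac12)$. The only point of sum $1$ in the unfolding of $D$ is $\mathbf e_3$. Since $F$ satisfies the additional axioms, the judgment is not derivable.

## 6 Deciding Refinement

The input is now a pair of terms, written out as trees, with rational probabilities in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. Their complements form $\forall\mathbb R$, which contains coNP.

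**Theorem 6.1 (Complexity).** *Deciding $s\preceq_1t$ is coNP-complete. For each $n\in\{2,3,\dots\}\cup\{\omega\}$, deciding $s\preceq_nt$ is $\forall\mathbb R$-complete. The latter holds even if all coins are fair and $t$ has exactly one demonic choice.*

One reduction covers all these $n$. It maps solvable systems of polynomial inequalities to pairs with $s\not\preceq_2t$, and unsolvable systems to pairs with $s\preceq_\omega t$. Hence every relation between $\preceq_\omega$ and $\preceq_2$ is $\forall\mathbb R$-hard.

The reduction uses angelic choice on the left and demonic choice on the right. Removing either changes the classification.

**Theorem 6.2 (Fragments).**

1. *If $t$ contains no $\sqcap$, deciding $s\preceq_nt$ is coNP-complete for each $n$, including $\omega$.*
2. *If $s$ contains no $\sqcup$, then $s\preceq_\omega t$ is decidable in polynomial time, whereas deciding $s\preceq_1t$ is coNP-complete.*

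## 7 Related Work

**One player.** Deng et al. [3] prove that scalar tests distinguish finitary probabilistic processes as well as vector-valued tests do. Proposition 4.1 is the corresponding fact for [1]. Convex sets with one kind of nondeterminism have known algebraic presentations [9, 10], in which probabilistic choice distributes over nondeterministic choice. Theorem 5.2 treats both lattice operations together, where this distributivity fails for the meet. Building a characteristic test from the left-hand process is a standard approach in testing theory [4].

**Lattices of convex sets.** Huhn [6] and Bergman [7] show that the lattice identities of convex sets depend on the dimension. Strictness of our hierarchy for coin-free terms with both players essentially follows from their work. We use Huhn's identity for one optimality claim in Theorem 4.3, and (3) is a probabilistic analogue of its dual. Restricting convex sets to a supporting hyperplane is a device from [7]. Wehrung and Semenova [8] show that every lattice embeds into a lattice of convex sets. These results concern the lattice operations alone. With probabilistic choice, there are further dimension-independent laws such as (2).

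**Games and complexity.** The set-valued semantics of multiobjective stochastic games is due to Chen et al. [5]. Compositional synthesis [11] and probabilistic alternating simulations [12] give other ways to reason about such games. Herrmann and Ziegler [13] relate satisfiability over subspace lattices to the existential theory of the reals. To our knowledge, neither a complete calculus nor the complexity was known for the laws of intersection, convex hull, and Minkowski combination.

## 8 Conclusion

With demonic choice, the number of objectives affects which program transformations are safe. For loop-free programs, we determined how many objectives must be tested, axiomatized the transformations that are always safe, and classified the decision problem on choice trees.

**Limitations and future work.** The rule (Mix) is infinitary, and Theorem 5.3 has one premise for each unfolding. Divergence creates further laws (Example 5.4), which we have not axiomatized. Neither have we axiomatized $\preceq_n$ for a fixed $n\ge2$. Our complexity bounds refer to explicit trees, which can be exponentially larger than the programs they come from. Finally, the intersection rule lets the controller observe the environment's past moves. Restricting it to the memoryless determinizations of [1] is a separate problem.

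## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.1

(1) Each $A\oplus_\lambda B$ is downward closed: to lower a coordinate of $\lambda a+(1-\lambda)b$, scale that coordinate of $a$ and of $b$ by the same factor. The union over $\lambda$ is the compact set $\operatorname{conv}(A\cup B)$, so it is the join.

(2) Separate $u$ strictly from $A$ by some $w\in\mathbb R^n$, and replace $w$ by its positive part. This does not decrease $w\cdot u$. By downward closure, it does not change $h_A(w)$.

(3) The first two identities are immediate. For the third, $A\cap B$ consists of the componentwise minima $a\wedge b$ with $a\in A$ and $b\in B$. The minimax theorem on compact convex sets gives
$$\min_{0\le w'\le w}\ \max_{(a,b)\in A\times B}\bigl(w'\cdot a+(w-w')\cdot b\bigr)=\max_{(a,b)\in A\times B}w\cdot(a\wedge b)=h_{A\cap B}(w).\qquad∎$$

### A.2 Proof of Lemma 3.3

The structural inductions of [1] for monotonicity, continuity, and boundedness need one new case. Only the continuity of $\sqcap$ is not immediate.

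Let $A_k$ and $B_k$ be increasing chains, and let $u\in\bigsqcup A_k\cap\bigsqcup B_k$. Take any $v$ such that, for each $i$, either $v_i=0$ or $v_i<u_i$. The set $\{z\mid z_i>v_i\text{ whenever }v_i>0\}$ is Scott open and contains $u$, so it meets both $\bigcup A_k$ and $\bigcup B_k$. Thus $v\in A_k\cap B_k$ for large $k$. Since $u$ is the directed supremum of such $v$, we get $u\in\bigsqcup(A_k\cap B_k)$.

Statement 1 clearly implies statements 2 and 3. For the converses, enumerate the rational points of $F(\sigma)$ as $q_{\sigma,1},q_{\sigma,2},\dots$, allowing repetitions. Arrange that $q_{\sigma,i}\in[0,i]^n$ by inserting copies of $0$. Put
$$F_k(\sigma)={\downarrow}\operatorname{conv}\{q_{\sigma,1},\dots,q_{\sigma,k}\}.$$
The $F_k$ are bounded and increase to $F$. By continuity, statement 2 implies statement 1.

Next, fix a program variable $x$ and an injection $\pi$ from pairs of a value and an index into values. Let $E_k$ choose angelically among the assignments $x:=\pi(x,i)$ for $i\le k$. Define $f(\sigma[x\mapsto\pi(\sigma(x),i)])=q_{\sigma,i}$, and let $f$ be $0$ elsewhere. Then $\mathsf{mop}_n[E_k]({\downarrow}f)=F_k$, so statement 3 also implies statement 1. ∎

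## B Omitted Proofs of Section 4

### B.1 Proofs of Proposition 4.1 and Theorem 4.2

By continuity, it suffices to consider bounded postexpectations. For a nonnegative $m\times n$ matrix $M$ and $A\in\mathbb K_n$, let $M_*A={\downarrow}(MA)$.

**Lemma B.1.** *For bounded $F$, we have $M_*\,\mathsf{mop}_n[C](F)\sqsubseteq\mathsf{mop}_m[C](M_*F)$. Equality holds if $C$ has no demonic choice.*

*Proof.* The map $M_*$ preserves $\{0\}$ and $\oplus_p$. It preserves bounded suprema, because $M_*A\subseteq B$ holds exactly when $A$ lies in the closed, convex, downward closed set $\{u\ge0\mid Mu\in B\}$. Monotonicity gives $M_*(A\sqcap B)\subseteq M_*A\sqcap M_*B$. The claim follows by structural induction, with an inner induction on the Kleene iterates of a loop. ∎

*Proposition 4.1.* View $w\ge0$ as a matrix with one row. Then
$$w_*\mathsf{mop}_n[C](F)\sqsubseteq\mathsf{mop}_1[C](w_*F)\sqsubseteq\mathsf{mop}_1[D](w_*F)=w_*\mathsf{mop}_n[D](F).$$
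Now apply Lemma 3.1(2). ∎

*Theorem 4.2, parts 1 and 2.* Let $P$ be the projection onto some $k$ of the $n$ coordinates.

For part 1, let $u\in\mathsf{mop}_k[C](G)(\sigma)$. Lemma B.1 and $C\preceq_nD$ give $P^{\mathsf T}u\in\mathsf{mop}_n[D](P^{\mathsf T}_*G)(\sigma)$. Applying the lemma with $P$ gives $u\in\mathsf{mop}_k[D](G)(\sigma)$, since $P_*P^{\mathsf T}_*G=G$.

For part 2, let $u\in\mathsf{mop}_n[C](F)(\sigma)$. Lemma B.1 and $C\preceq_kD$ give $Pu\in\mathsf{mop}_k[D](P_*F)(\sigma)$. Since $P^{\mathsf T}_*P_*F\sqsubseteq F$, a second application gives $P^{\mathsf T}Pu\in\mathsf{mop}_n[D](F)(\sigma)$. The average of these points over all choices of $k$ coordinates is $\frac knu$. ∎

### B.2 Certificates of Non-Refinement

An *$n$-certificate* for $(s,t)$ assigns a point $u_v\in\mathbb R^n$ to each node $v$ of $s$. To each node $j$ of $t$ it assigns a pair $H_j=(w_j,c_j)\in\mathbb R^n_{\ge0}\times\mathbb R_{\ge0}$. Inner nodes must satisfy the following conditions.

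| Node | In $s$ | In $t$ |
|---|---|---|
| $\sqcap$ | $u_v=u_{v'}=u_{v''}$ | $H_j=H_{j'}+H_{j''}$ |
| $\sqcup$ | $u_v=\lambda_vu_{v'}+(1-\lambda_v)u_{v''}$ for some $\lambda_v\in[0,1]$ | $H_j=H_{j'}=H_{j''}$ |
| $\oplus_p$ | $u_v=pu_{v'}+(1-p)u_{v''}$ | $w_j=w_{j'}=w_{j''}$ and $c_j=pc_{j'}+(1-p)c_{j''}$ |

In addition, $w_j\cdot u_v\le c_j$ must hold whenever $v$ and $j$ are leaves with the same label, and $w_j\cdot u_v>c_j$ must hold for the two roots.

**Lemma B.2.** *An $n$-certificate exists if and only if $s\not\preceq_nt$. If one exists, there is one with all $u_v\ge0$.*

*Proof.* Let $u\in s[F]\setminus t[F]$. By Lemma 3.1(1), we can decompose $u$ from the root downwards into points $u_v\in s_v[F]$.

Lemma 3.1(2) gives a pair for the root of $t$. We propagate it downwards, keeping $c_j\ge h_{t_j[F]}(w_j)$. At a $\sqcup$-node, copy the pair. At a probabilistic node, copy $w_j$ and give both children the same slack as their parent. At a $\sqcap$-node, split $w_j$ by Lemma 3.1(3) and give the slack to one child. The invariant implies $c_j\ge0$ and the leaf conditions.

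Conversely, take a certificate. For $b\ge0$, replacing each $u_v$ by $u_v+b\mathbf 1$ and each $c_j$ by $c_j+b|w_j|$ preserves all conditions. So we may assume $u_v\ge0$. Put
$$F(x)={\downarrow}\operatorname{conv}\bigl(\{0\}\cup\{u_v\mid v\text{ is a leaf labelled }x\}\bigr).$$
Induction from the leaves gives $u_v\in s_v[F]$ and $h_{t_j[F]}(w_j)\le c_j$. The root condition then shows $s[F]\not\subseteq t[F]$. ∎

### B.3 Proof of Theorem 4.3

Suppose $s\not\preceq_nt$ for some $n$, and take a certificate with all $u_v\ge0$. We reduce its dimension in two ways. Both root vectors are nonzero, so the spans below have dimension $m\ge1$.

Going down $s$, a $\sqcap$-node adds no dimension to the span of the points, and every other inner node adds at most one. The span therefore has dimension $m\le a(s)+1$. Choose a basis among the $u_v$, and let it form the columns of a matrix $G\ge0$. Write $u_v=G\tilde u_v$ and put $\tilde w_j=G^{\mathsf T}w_j\ge0$.

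Similarly, the $w_j$ span a space $W$ of dimension $m\le d(t)+1$. Choose a projection $P$ onto $m$ coordinates that is bijective on $W$, with inverse $G:\mathbb R^m\to W$. Put $\tilde w_j=Pw_j\ge0$ and $\tilde u_v=G^{\mathsf T}u_v$.

Both constructions preserve all linear relations and all products $w_j\cdot u_v$. With the same $c_j$, they give $m$-certificates. By Theorem 4.2(1), $s\not\preceq_Nt$.

For optimality, the pair (3) with $n=k+1$ has $d(t)=k$. For the other bound, take
$$s=y\sqcap(x_1\sqcup\dots\sqcup x_{k+1}),\qquad t=\bigsqcup_i\Bigl(y\sqcap\bigsqcup_{j\ne i}x_j\Bigr),$$
so that $a(s)=k$. The identity $s=t$ holds for all convex subsets of $\mathbb R^k$ that contain the origin [7, Lemma 3]. Hence $s\preceq_kt$. In dimension $k+1$, let $F(x_j)={\downarrow}\mathbf e_j$ and $F(y)={\downarrow}\frac1{k+1}\mathbf 1$. Then $s[F]$ contains a point of sum $1$, while every point of $t[F]$ has sum at most $\frac k{k+1}$. ∎

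## C Omitted Proofs of Section 5

### C.1 Least Representatives

By the barycentric axioms, two probabilistic combinations that give each component term the same total weight are provably equivalent [14]. We may therefore use finite convex combinations as terms. They are provably monotone in each component.

Fix a $\sqcup$-free term $s$ whose probabilities lie in $(0,1)$. Let $V$ be its set of nodes, $\rho$ its root, and $\delta_v$ the unit vectors of $\mathbb R^V$. For a distribution $\mu$ on $V$, define the term $\langle\mu\rangle=\sum_v\mu(v)\,s_v$.

Let $Z\subseteq\mathbb R^V$ be spanned by the following *generators*:

- for each $\sqcap$-node $v$, the vectors $\delta_v-\delta_{v'}$ and $\delta_v-\delta_{v''}$;
- for each $\oplus_p$-node $v$, the vector $\delta_v-p\delta_{v'}-(1-p)\delta_{v''}$.

Call $\mu$ *reduced* if it vanishes on both children of every $\sqcap$-node and on at least one child of every probabilistic node.

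**Lemma C.1.** *For every distribution $\mu$ on $V$, the class $\mu+Z$ contains exactly one reduced distribution $\mu^*$. Moreover, $\vdash\langle\mu^*\rangle\le\langle\mu\rangle$ without (Mix).*

*Proof.* For existence, process the inner nodes with children before parents.

- At a $\sqcap$-node $v$, move all mass of both children to $v$. This provably lowers the term, since $s_v\le s_{v'}$ and $s_v\le s_{v''}$.
- At an $\oplus_p$-node $v$, let $c=\min\bigl(\mu(v')/p,\ \mu(v'')/(1-p)\bigr)$ for the current $\mu$. Move mass $cp$ from $v'$ and mass $c(1-p)$ from $v''$ to $v$. By (Bar), the term stays equivalent.

Each step stays in $\mu+Z$. Once $v$ has been processed, the masses of its children never change again. The result is therefore reduced.

For uniqueness, suppose $\mu\ne\nu$ are reduced and $\mu-\nu\in Z$. Write $\mu-\nu$ as a combination of generators. Let $v$ be a deepest node that has a generator with nonzero coefficient. Then only the generators of $v$ contribute to the coordinates $v'$ and $v''$.

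If $v$ is a $\sqcap$-node, $\mu-\nu$ vanishes at both children. Both coefficients are then zero, a contradiction. If $v$ is an $\oplus_p$-node, we may assume by symmetry that its coefficient $\alpha$ is positive. Then $\nu(v')\ge\alpha p>0$ and $\nu(v'')\ge\alpha(1-p)>0$, so $\nu$ is not reduced. ∎

### C.2 The Characteristic Test

We construct a linear map $T:\mathbb R^V\to\mathbb R^N$ such that
$$\ker T=Z,\qquad T\delta_v\ge0,\qquad|T\delta_v|=1\quad\text{for all }v.$$
The coordinate sum $S$ vanishes on $Z$. Extend it to a basis $S,\phi_1,\dots,\phi_{N-1}$ of the linear forms that vanish on $Z$. Choose $B>0$ bounding the absolute values of all $\phi_i(\delta_v)$. Then
$$T_i=\frac{\phi_i+BS}{2BN}\quad(i<N),\qquad T_N=S-\sum_{i<N}T_i$$
has the required properties. Define the valuation
$$F_s(x)={\downarrow}\operatorname{conv}\bigl(\{0\}\cup\{T\delta_v\mid v\text{ is a leaf labelled }x\}\bigr).\tag{4}$$
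Since $T$ vanishes on the generators, induction gives $T\delta_v\in s_v[F_s]$ for all $v$.

**Lemma C.2.** *If $T\delta_\rho\in t[F_s]$, then $\vdash s\le t$ without (Mix).*

*Proof.* For every term $q$, all points of $q[F_s]$ have sum at most $1$. We prove the following claim by induction on $q$.

> If $u\in q[F_s]$ and $|u|=1$, then $u=T\mu$ for a distribution $\mu$ with $\vdash\langle\mu\rangle\le q$.

*Case $q=x$.* The point $u$ lies below a convex combination of the points in (4). Since $|u|=1$, it equals that combination, and $0$ has weight zero. Hence $u=T\mu$ with $\mu$ supported on leaves labelled $x$, and $\langle\mu\rangle\equiv x$.

*Case $q=q'\oplus_pq''$ or $q=q'\sqcup q''$.* Write $u=\lambda u'+(1-\lambda)u''$ with $u'\in q'[F_s]$ and $u''\in q''[F_s]$, where $\lambda=p$ in the first case. In both cases, $\vdash q'\oplus_\lambda q''\le q$. If $\lambda\in\{0,1\}$, use the induction hypothesis for the child of weight one. Otherwise $|u'|=|u''|=1$, and the hypothesis gives $\mu'$ and $\mu''$. Take $\mu=\lambda\mu'+(1-\lambda)\mu''$. Then $u=T\mu$ and
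$$\langle\mu\rangle\equiv\langle\mu'\rangle\oplus_\lambda\langle\mu''\rangle\le q'\oplus_\lambda q''\le q.$$

*Case $q=q'\sqcap q''$.* The hypothesis gives $u=T\mu'=T\mu''$ with $\langle\mu'\rangle\le q'$ and $\langle\mu''\rangle\le q''$. Thus $\mu'-\mu''\in Z$. By Lemma C.1, the two distributions have a common reduced representative $\mu^*$, and $\langle\mu^*\rangle$ is provably below both $\langle\mu'\rangle$ and $\langle\mu''\rangle$. So $u=T\mu^*$, and $\langle\mu^*\rangle\le q$ by (Lat).

Now apply the claim to $t$ and $u=T\delta_\rho$, obtaining $\mu$. The distribution $\delta_\rho$ is reduced and lies in $\mu+Z$. Lemma C.1 gives $s=\langle\delta_\rho\rangle\le\langle\mu\rangle\le t$. ∎

### C.3 Proof of Theorem 5.2

*Soundness.* The rules (Lat), (Bar), and (Mon) hold for convex sets. By Lemma 3.1(1), each operation distributes over set-theoretic unions in one argument. Induction on the context therefore shows that the value of $E[a\sqcup b]$ is the union of the values of the terms $E[a\oplus_\lambda b]$. This proves (Mix) sound.

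*Completeness.* Assume $s\preceq_\omega t$, and use induction on the number of $\sqcup$-nodes of $s$.

If $s=E[a\sqcup b]$, then $E[a\oplus_\lambda b]\preceq_\omega s\preceq_\omega t$ for every $\lambda$. Apply the induction hypothesis and (Mix).

If $s$ is $\sqcup$-free, remove the probabilities $0$ and $1$ using (Bar). This is allowed inside a term because $\sqcap$ and $\oplus_p$ are provably monotone. Then $T\delta_\rho\in s[F_s]\subseteq t[F_s]$, and Lemma C.2 applies. ∎

### C.4 Proof of Theorem 5.3

**Completeness with bounds.** Call a valuation *admissible* if $F(\bot)\subseteq F(x)\subseteq F(\top)$ for all $x$. The calculus $\vdash_b$ is sound for admissible valuations, and it is complete for inclusions that hold under all of them, in all dimensions.

To see completeness, let (4) range over the leaves whose label $y$ satisfies $y=x$, $y=\bot$, or $x=\top$. This valuation is admissible. In the variable case of Lemma C.2, the new axioms, (Mon), and idempotence give $\langle\mu\rangle\le x$. The rest of the proof is unchanged.

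**Approximation by unfoldings.** Fix $\sigma$. Let $\varepsilon_k$ be the largest probability, over both programs and all resolutions of choices, of not terminating within $k$ steps. The pure schedulers on a finitely branching computation tree form a compact space. On that space, this probability is continuous and decreases pointwise to $0$. By Dini's theorem, $\varepsilon_k\to0$.

Write $A\subseteq_\theta B$ if $(u-\theta\mathbf 1)^+\in B$ for every $u\in A$, where $(\cdot)^+$ is the positive part. Suppose $A\subseteq_\theta B$ and $A'\subseteq_{\theta'}B'$. Convexity of the positive part and downward closure give
$$A\oplus_pA'\ \subseteq_{p\theta+(1-p)\theta'}\ B\oplus_pB'.$$
For $\sqcup$ and $\sqcap$, the same holds with error $\max(\theta,\theta')$.

By the transformer rules and the fixpoint property, $\mathsf{mop}_n[C](F)(\sigma)$ is the value of the depth-$k$ unfolding when each unfinished leaf $(C',\tau)$ receives $\mathsf{mop}_n[C'](F)(\tau)$. Suppose $F$, including $F(\bot)$ and $F(\top)$, is bounded by $b$. Changing the values of the unfinished leaves then causes error at most $b$ at each of them. Consequently, any two of
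$$C^k_\bot(\sigma)[F],\qquad\mathsf{mop}_n[C](F)(\sigma),\qquad C^k_\top(\sigma)[F]$$
are related by $\subseteq_{b\varepsilon_k}$ in both directions. The same holds for $D$.

**From derivations to refinement.** Extend a postexpectation bounded by $b$ with $F(\bot)=\{0\}$ and $F(\top)=[0,b]^n$. Soundness gives $\mathsf{mop}_n[C](F)(\sigma)\subseteq_{2b\varepsilon_k}\mathsf{mop}_n[D](F)(\sigma)$ for all $k$. The right-hand set is closed, so inclusion follows.

**From refinement to derivations.** Let $F$ be admissible. It is bounded by some $b$, because $F(\top)$ is. Every term has a value between $F(\bot)$ and $F(\top)$. Hence $C^k_\bot(\sigma)[F]$ increases with $k$, and $D^k_\top(\sigma)[F]$ decreases. If $C\preceq_\omega D$, then for all $m\ge k$,
$$C^k_\bot(\sigma)[F]\subseteq C^m_\bot(\sigma)[F]\subseteq_{2b\varepsilon_m}D^m_\top(\sigma)[F]\subseteq D^k_\top(\sigma)[F].$$
Let $m\to\infty$ and apply completeness with bounds. ∎

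## D Omitted Proofs of Section 6

### D.1 Upper Bounds and Proof of Theorem 6.2

**Membership in $\forall\mathbb R$.** By Theorem 4.3, only dimensions linear in the input size matter. In such a dimension, the existence of a certificate is an existential sentence of polynomial size. Lemma B.2 applies.

**One objective.** To refute $s\preceq_1t$, guess which child attains each maximum and minimum, and solve the resulting linear system. So the problem is in coNP.

For hardness, let $\Phi$ be a CNF formula over variables $x_i$. Read it as a term in $x_i$ and $\bar x_i$, with $\sqcap$ for conjunction and $\sqcup$ for disjunction. Then
$$\Phi\not\preceq_1\bigsqcup_i(x_i\oplus\bar x_i)\quad\text{if and only if}\quad\Phi\text{ is satisfiable}.$$
A satisfying assignment gives the two sides the values $1$ and $\frac12$. Conversely, suppose the left side has value $c$ and the right side has a smaller value. The literals of value at least $c$ then meet every clause and include no complementary pair.

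Dually, for a DNF formula $\Psi$, we have $\mathop{\sqcap}_i(x_i\oplus\bar x_i)\preceq_1\Psi$ if and only if $\Psi$ is a tautology. Together with Proposition 4.1 and Theorem 4.2(1), these two reductions prove all the coNP claims.

**Polynomial time.** Let $s$ be $\sqcup$-free, with the probabilities $0$ and $1$ removed. By Lemma C.2 and soundness, $s\preceq_\omega t$ holds if and only if $T\delta_\rho\in t[F_s]$. The map $T$ is computable by rational linear algebra.

We test membership by a linear program, using the homogenization of Balas [17]. Each node $j$ of $t$ has variables $m_j\ge0$ and $y_j\in\mathbb R^N_{\ge0}$.

- At a leaf labelled $x$, require $y_j\le\sum_v\alpha_{jv}T\delta_v$ with $\alpha_{jv}\ge0$ and $\sum_v\alpha_{jv}\le m_j$. Here $v$ ranges over the leaves of $s$ labelled $x$.
- At a $\sqcup$-node, require $(m_j,y_j)=(m_{j'},y_{j'})+(m_{j''},y_{j''})$.
- At an $\oplus_p$-node, require the same and also $m_{j'}=pm_j$.
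- At a $\sqcap$-node, require the three pairs to be equal.

By induction, $(m_j,y_j)$ extends to a solution below $j$ exactly when $y_j\in m_j\cdot t_j[F_s]$. It remains to fix the root pair to $(1,T\delta_\rho)$. ∎

### D.2 Hardness in Theorem 6.1

We reduce from the following $\exists\mathbb R$-complete problem ([15]; see [16, Proposition 3.5]). Given integer polynomials $f_1,\dots,f_k$ as sums of monomials, with binary coefficients and unary exponents, decide whether all of them are positive at some real point.

**Step 1: A normal form.** We may assume that the unknowns range over the positive reals and that each constraint has one of two forms:

- a *linear constraint* $\ell<0$, where $\ell$ is a signed sum of at most three unknowns;
- a *product constraint* $yy'<xx'$.

To obtain this form, write every real variable as a difference of two positive ones. Compute each $f_i$ as $P_i-Q_i$, where $P_i$ and $Q_i$ are polynomial-size circuits over $+$, $\times$, the positive variables, and $1$. For products, use $(P-Q)(P'-Q')=(PP'+QQ')-(PQ'+QP')$.

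For each gate $g=g_1\circ g_2$, introduce positive unknowns with $g^{\rm lo}<g_1^{\rm lo}\circ g_2^{\rm lo}$ and $g^{\rm hi}>g_1^{\rm hi}\circ g_2^{\rm hi}$. At an input, both symbols denote the input itself. Require $Q_i^{\rm hi}<P_i^{\rm lo}$. By monotonicity, this implies $f_i>0$. By continuity, the constraints can be met whenever all $f_i$ are positive.

Finally, replace the constant $1$ by a new unknown, and multiply the degree-one side of each product constraint by that unknown. The system is now homogeneous, so solvability is unchanged. Let $X$ be its set of unknowns.

**Step 2: The terms.** The *registers* are the unknowns in $X$, two further symbols $e$ and $m$, and two fresh symbols $a,b$ for each product constraint. The term variables are $z$ and, for each register $r$, two variables $r_+$ and $r_-$.

A *form* is a formal signed sum of at most four registers. Its term $\widehat\ell$ is the uniform average of four variables: $r_+$ for each summand $+r$, $r_-$ for each summand $-r$, and $z$ as padding.

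We define three lists of forms. Each contains the unsimplified form $r-r$ for every register $r$, together with the following.

| List | Forms | Forms for each constraint $yy'<xx'$ |
|---|---|---|
| $L_0$ | $x$ and $-x$ for $x\in X\cup\{m\}$ | none |
| $L_1$ | $e-m$; $\ m-x$ for $x\in X$; $\ \ell+m$ for each constraint $\ell<0$ | $a+m-x$ and $b+m+y$ |
| $L_2$ | $e$ | $a-m-y'$ and $b-m+x'$ |

Let $t_i=\bigsqcup_{\ell\in L_i}\widehat\ell$, and define
$$s=z\ \sqcap\ \mathop{\sqcap}_r(r_+\oplus r_-)\ \sqcap\ \mathop{\sqcap}_{(a,b)}(a_+\sqcup b_+),\qquad t=(t_1\sqcap t_2)\oplus(e_-\oplus_{1/32}t_0).$$
Here $(a,b)$ ranges over the register pairs of the product constraints. The biased coin can be replaced by five fair coins, duplicating only $t_0$. So $t$ has exactly one $\sqcap$-node, and the construction takes polynomial time.

**Step 3: A solution refutes $s\preceq_2t$.** Fix a solution. For small $\gamma>0$, assign vectors to the registers:
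$$p_x=(x,-x),\quad p_m=(\gamma,-\gamma),\quad p_e=(\gamma,0),\quad p_a=(x-\gamma,\,-y'-\gamma),\quad p_b=(-y-\gamma,\,x'-\gamma).$$
At these vectors, every form in $L_0$ has coordinate sum $0$. For $i=1,2$, every form in $L_i$ has $i$-th coordinate at most $0$.

For each product constraint, choose $\lambda\in(0,1)$ with $y/x<\lambda/(1-\lambda)<x'/y'$. If $\gamma$ is small enough, then $\lambda p_a+(1-\lambda)p_b\ge0$.

Let $u=(\beta,\beta)$, with $\beta$ so large that all $u\pm p_r$ are nonnegative. Put $F(z)={\downarrow}u$ and $F(r_\pm)={\downarrow}(u\pm p_r)$. Then $u\in s[F]$.

Every point of $t_1[F]$ has first coordinate at most $\beta$, and every point of $t_2[F]$ has second coordinate at most $\beta$. Thus the points of $(t_1\sqcap t_2)[F]$ have sum at most $2\beta$, as do those of $t_0[F]$. The points of $F(e_-)$ have sum at most $2\beta-\gamma$. Hence $u\notin t[F]$.

**Step 4: A refutation in any dimension gives a solution.** Let $u\in s[F]\setminus t[F]$. Choose a separating $w_0\ge0$, and split it as $w_0=w_1+w_2$ by applying Lemma 3.1(3) to $t_1\sqcap t_2$. For a term $q$, put $g_i(q)=h_{q[F]}(w_i)-w_i\cdot u$. Separation says that
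$$g_1(t_1)+g_2(t_2)+\tfrac{31}{32}\,g_0(t_0)+\tfrac1{32}\,g_0(e_-)<0.\tag{5}$$

Since $u\in s[F]$, we have $g_i(z)\ge0$, and each register $r$ has a vector $p_r$ with $u\pm p_r\in F(r_\pm)$. Write $r^{(i)}=w_i\cdot p_r$ and extend this notation linearly to forms. Then
$$r^{(0)}=r^{(1)}+r^{(2)},\qquad g_i(r_\pm)\ge\pm r^{(i)},\qquad\ell^{(i)}\le4g_i(\widehat\ell)\le4g_i(t_i)\quad\text{for }\ell\in L_i.$$
The forms $r-r$ show that $g_i(t_i)\ge0$. Put $\varepsilon=4\sum_{i=0}^2g_i(t_i)\ge0$. We obtain
$$\ell^{(i)}\le\varepsilon\quad(\ell\in L_i),\qquad g_i(r_+)\le r^{(i)}+\varepsilon.\tag{6}$$
The second inequality follows from $g_i(r_+)+g_i(r_-)+2g_i(z)\le\varepsilon$.

Inequality (5) gives $e^{(0)}>\frac{31}4\varepsilon\ge7\varepsilon$. Put $\gamma=m^{(1)}$. The forms $e-m\in L_1$ and $e\in L_2$ give
$$\gamma\ge e^{(0)}-2\varepsilon>5\varepsilon.$$

We claim that $x\mapsto x^{(1)}$ solves the system. By (6), $x^{(1)}\ge\gamma-\varepsilon>0$ for each unknown. Likewise, $\ell^{(1)}\le\varepsilon-\gamma<0$ for each linear constraint.

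Consider a product constraint $yy'<xx'$. The list $L_0$ shows that $r^{(2)}$ is within $\varepsilon$ of $-r^{(1)}$ for $r\in X\cup\{m\}$. The lists $L_1$ and $L_2$ therefore yield
$$\begin{aligned}
a^{(1)}&\le x^{(1)}-\gamma+\varepsilon,&\qquad b^{(1)}&\le-y^{(1)}-\gamma+\varepsilon,\\
a^{(2)}&\le-y'^{(1)}-\gamma+3\varepsilon,&\qquad b^{(2)}&\le x'^{(1)}-\gamma+3\varepsilon.
\end{aligned}$$
Since $u\in(a_+\sqcup b_+)[F]$, there is a single $\lambda\in[0,1]$ such that, for both $i=1$ and $i=2$,
$$0\le\lambda g_i(a_+)+(1-\lambda)g_i(b_+)\le\lambda a^{(i)}+(1-\lambda)b^{(i)}+\varepsilon.$$
Substituting the four bounds gives
$$\lambda x^{(1)}-(1-\lambda)y^{(1)}\ge\gamma-2\varepsilon>0,\qquad(1-\lambda)x'^{(1)}-\lambda y'^{(1)}\ge\gamma-4\varepsilon>0.$$
Hence $0<\lambda<1$ and
$$\frac{y^{(1)}}{x^{(1)}}<\frac{\lambda}{1-\lambda}<\frac{x'^{(1)}}{y'^{(1)}},$$
so the product constraint holds.

Solvable systems thus give $s\not\preceq_2t$, and unsolvable systems give $s\preceq_\omega t$. By Theorem 4.2(1), this proves hardness for every $n\ge2$ and for $\omega$. ∎
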